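# Absorbing the Bias Correction Term into the Divergence under $f$-Separable Bregman Distortion Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation under an $f$-separable Bregman distortion measure is known to need no bias correction term when the statistical model is suitably built from the divergence. We reverse the question and ask whether the divergence can be built from a given model. In one dimension, we prove that this is possible for every strictly concave $f$ under every atomless steep exponential family, and also under smooth location and scale families. For the log-sum-exp function, we give a necessary and sufficient condition that covers discrete exponential families. A suitable divergence with average weight $\kappa<1$ exists exactly when $\kappa$ exceeds the maximized probability of every interior sample point, which for the Poisson family means $\kappa>1/e$. The divergence is unique under a mild boundary condition, and the estimator is consistent. For regular families without atoms at the endpoints, the latent bias caused by distant outliers vanishes up to the sharp proportion $\kappa/(1+\kappa)$.

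## I. Introduction

In an exponential family, the maximum likelihood estimator of the expectation parameter is the sample mean, which a single outlier can ruin. Robust methods therefore give small weights to atypical observations. Weighting usually makes the estimation equation biased, and a correction term is then added. This is the case for the $\beta$- and $\gamma$-divergences [4], [5] and for robust methods in generalized linear models [6]. The estimators of [7] place the correction in a centering function instead.

Kobayashi and Watanabe [1] studied the estimation equation

$$\sum_{i=1}^n f'(d_\phi(x_i,\theta))\,(x_i-\theta)=0, \tag{1}$$

where $d_\phi$ is a Bregman divergence, and asked when it is unbiased as it stands. In that case the estimator is simply a weighted mean of the data. The equation is also normalized, which is the property behind small latent bias under heavy contamination [8].

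The known answers start from a divergence and construct a model from it. They include the elliptical, Itakura–Saito (IS) and continuous Bregman distributions [1], [2] and the inverse Gaussian type distributions [3]. The gamma case goes back to [9]. The only one-dimensional exponential families obtained in these works are the Gaussian, gamma and inverse Gaussian families, and both [1] and [3] describe the phenomenon as rare.

In applications, however, the model is given, whereas the divergence is ours to choose. This suggests the following question.

> *Given the model and the function $f$, is there a Bregman divergence for which (1) is unbiased?*

In this paper, we show that in one dimension there usually is (Theorem 1). For exponential families and the log-sum-exp function, we determine exactly when it exists (Theorem 2) and show that the solutions form a one-parameter family (Theorem 3). We then study consistency, latent bias and efficiency.

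## II. $f$-Separable Bregman Distortion Measures

Let $\mu$ be a $\sigma$-finite measure on $\mathbb R$ whose support has at least three points. Let $\Theta=(a,b)$ be the interior of the convex hull of the support. The sample space $\mathcal X$ consists of $\Theta$ and those endpoints that are atoms of $\mu$. We consider distributions $P_\theta$, $\theta\in\Theta$, with positive $\mu$-densities $p(x|\theta)$ and $\mathbb E_\theta[X]=\theta$.

A *generator* is a convex function $\phi:\mathcal X\to\mathbb R$ that is differentiable and strictly convex on $\Theta$. Convexity allows $\phi$ to jump upward at an endpoint belonging to $\mathcal X$. Its Bregman divergence is

$$d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\phi'(\theta)(x-\theta).$$

We identify generators that differ by an affine function. The estimator $\hat\theta$ minimizes

$$L_f(\theta)=\frac1n\sum_{i=1}^n f(d_\phi(x_i,\theta)).$$

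Throughout, $f$ is increasing, strictly concave and continuously differentiable on $[0,\infty)$. The weight function

$$w(z)=\frac{f'(z)-f'(\infty)}{f'(0)-f'(\infty)}$$

decreases strictly from $w(0)=1$ to $w(\infty)=0$. We define the bias and the average weight by

$$B_\phi(\theta)=\mathbb E_\theta[w(d_\phi(X,\theta))(X-\theta)],\qquad Z_\phi(\theta)=\mathbb E_\theta[w(d_\phi(X,\theta))].$$

Since $\mathbb E_\theta[X-\theta]=0$, equation (1) is unbiased at $\theta$ exactly when $B_\phi(\theta)=0$.

**Definition 1.** A generator $\phi$ is *correction-free* if $B_\phi(\theta)=0$ for all $\theta\in\Theta$.

The main example of $f$ is the log-sum-exp function $(1-e^{-\alpha z})/\alpha$ with $\alpha>0$. Because $\alpha d_\phi=d_{\alpha\phi}$, we may take

$$f(z)=1-e^{-z},\qquad w(z)=e^{-z}. \tag{2}$$

The power mean, with $f'(z)=(z+z_0)^{\beta-1}$, $z_0>0$ and $\beta<1$, is also covered.

## III. Relation to Known Combinations

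By an *exponential family* we mean a model

$$p(x|\theta)=\exp\{\eta x-\psi(\eta)\},\qquad \psi'(\eta)=\theta,$$

that is steep: $\psi'$ maps the interior of the natural parameter space onto $\Theta$. It is *regular* if that space is open. We write $V(\theta)=1/\eta'(\theta)$ for the variance and $\phi_0$ for the convex conjugate of $\psi$. Then $p(x|\theta)=r(x)e^{-d_{\phi_0}(x,\theta)}$ with a carrier $r$ [10].

Under (2), the weighted density is

$$e^{-d_\phi(x,\theta)}p(x|\theta)=r(x)e^{-d_{\phi_0+\phi}(x,\theta)}.$$

Thus a correction-free generator amounts to a second, more concentrated exponential family whose carrier on $\Theta$ is proportional to $r$.

For the Gaussian, gamma and inverse Gaussian families, a change of the dispersion parameter supplies such a family, and $\phi=\alpha\phi_0$ works. These are the combinations in [1], [3]. They are also the three families with an exact saddlepoint approximation [11]. Below, $\phi$ is not required to be a multiple of $\phi_0$.

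## IV. Conditions for a Correction-Free Divergence

### A. Continuous models

Besides exponential families, we treat models satisfying two assumptions.

**Assumption 1.** The measure $\mu$ is Lebesgue measure on $\Theta$, and $p$ and $\partial_\theta p$ are continuous on $\Theta^2$. For each compact $K\subset\Theta$, the function $\sup_{\theta\in K}\{(1+|x|)p+|\partial_\theta p|\}$ is integrable.

**Assumption 2.** Let $H_\theta(x)=\mathbb E_\theta[(X-\theta)1\{X>x\}]$. For $x<y$ in $\Theta$, the ratio $H_\theta(y)/H_\theta(x)$ is strictly increasing in $\theta\in[x,y]$.

**Theorem 1.** *Suppose that the model is an exponential family without atoms, or that it satisfies Assumptions 1 and 2. For every $f$, every $\theta_0\in\Theta$ and every $\kappa\in(0,1)$, there is a correction-free generator $\phi$ with $Z_\phi(\theta_0)=\kappa$.*

The same $\phi$ works at all parameter values. The pair $(\theta_0,\kappa)$ only sets how strongly the data are downweighted.

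*1) Example: Location and scale families.* In a location family on $\mathbb R$, we have $H_\theta(x)=H_0(x-\theta)$ and $H_0'(u)=-u\,p(u|0)$. As $\theta$ moves from $x$ to $y$, the value $H_\theta(y)$ increases and $H_\theta(x)$ decreases. Assumption 2 is therefore automatic.

The same argument applies to a scale family on $(0,\infty)$, where $H_\theta(x)=\theta H_1(x/\theta)$ and $H_1$ peaks at $1$. No symmetry is needed. In particular, Theorem 1 covers the Gumbel location family and the Weibull and log-normal scale families.

*2) Example: Beta distribution.* For $\mathrm{Beta}(k\theta,k(1-\theta))$ with known $k$, the function $H_\theta(x)$ is proportional to $x^{k\theta}(1-x)^{k(1-\theta)}$. Both assumptions hold.

### B. Exponential families and the log-sum-exp function

Here the base measure $\mu$ may have atoms.

**Theorem 2.** *Consider an exponential family and the function (2).*

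1. *A generator is correction-free if and only if $Z_\phi$ is constant. We call this constant its level.*
2. *A correction-free generator of level $\kappa$ exists if and only if*
$$P_x(X=x)<\kappa<1\quad\text{for all }x\in\Theta. \tag{3}$$
3. *Every such generator is real analytic on $\Theta$, with $\phi''>0$. At an endpoint that is an atom, it jumps upward by exactly $\log(1/\kappa)$. As $x$ tends to any other endpoint, $d_\phi(x,\theta)\to\infty$.*

For uniqueness we use a condition that is empty when each endpoint is infinite or an atom.

**Assumption 3.** As $\theta$ tends to a finite endpoint that is not an atom, every weak limit point of the law of $(X-\theta)/\sqrt{V(\theta)}$ is atomless.

**Theorem 3.** *In the setting of Theorem 2, suppose that Assumption 3 holds. Then there is exactly one correction-free generator $\phi_\kappa$ for each $\kappa$ satisfying (3). Moreover, $\phi_\kappa-\phi_{\kappa'}$ is convex whenever $\kappa<\kappa'$.*

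Thus lowering $\kappa$ lowers the weight of every observation, as raising $\alpha$ does in the known cases.

*1) Example: Gaussian, gamma and inverse Gaussian distributions.* Assumption 3 holds, because the standardized gamma law does not depend on $\theta$, and the standardized inverse Gaussian law becomes normal as $\theta\to0$. The generators $\alpha\phi_0$ attain every level in $(0,1)$. Hence, under (2), multiples of the squared, IS and inverse divergences are the *only* correction-free choices for these models. This is a converse to the results of [1], [3].

We claim no novelty for the Gaussian case. It is close to a question of Kontsevich on constant carriers, whose one-dimensional form was, as we recall, settled by Eremenko.

*2) Example: Poisson distribution.* The probability $P_k(X=k)=k^ke^{-k}/k!$ decreases in $k\ge1$. A correction-free generator therefore exists, uniquely, if and only if

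$$1/e<\kappa<1.$$

It must jump at $x=0$, so no multiple of $x\log x$ is correction-free. For the geometric distribution, the threshold is $1/4$.

*3) Example: Discrete Gaussian distribution.* Let $\mu_\sigma=\sum_{k\in\mathbb Z}e^{-k^2/2\sigma^2}\delta_k$, with total mass $S_\sigma$. Let $\Lambda_\sigma$ be the conjugate of its log-Laplace transform. By symmetry, $\Lambda_\sigma(k)=k^2/2\sigma^2-\log S_\sigma$ at the integers.

For $\tau<\sigma$, put $\phi=\Lambda_\tau-\Lambda_\sigma$, which is strictly convex by Lemma 1 in the Appendix. Then $e^{-\phi}\mu_\sigma=(S_\tau/S_\sigma)\mu_\tau$, and hence $Z_\phi\equiv S_\tau/S_\sigma$. These levels fill the interval $(1/S_\sigma,1)$, in agreement with (3).

### C. Discussion

In general $\phi$ has no closed form. It depends on the model, $f$ and the tuning constants, but not on the data, and the proof obtains it as a limit of solutions of finite systems of equations.

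Under (2), the weights factorize over sums of divergences. For a product of one-dimensional models, the sum of their correction-free generators is therefore correction-free.

## V. Latent Bias

### A. Data without outliers

Unbiasedness only makes the true parameter $\theta^*$ a stationary point of the expected loss. The following theorem shows that it is the global minimizer.

**Theorem 4.** *Suppose that $p(x|\theta')/p(x|\theta)$ is strictly increasing in $x$ whenever $\theta<\theta'$, as in every exponential family. Let $f$ be bounded and let $\phi$ be correction-free. Then $\mathbb E_{\theta^*}[f(d_\phi(X,\theta))]$ is strictly decreasing for $\theta\le\theta^*$ and strictly increasing for $\theta\ge\theta^*$. For independent data from $P_{\theta^*}$, almost surely $\hat\theta$ exists for large $n$ and converges to $\theta^*$.*

### B. Contaminated distribution

Suppose that the data follow $(1-\varepsilon)P_{\theta^*}+\varepsilon c$, where $c$ is a distribution on $\mathcal X$. If $\tilde\theta$ minimizes the expected loss, then $\tilde\theta-\theta^*$ is the latent bias. Following [1], we regard contaminations $c_j$ as increasingly outlying if

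$$\mathbb E_{c_j}[e^{-d_\phi(X,\theta^*)}]\to0. \tag{4}$$

The argument in [1] concerns a neighborhood of $\theta^*$. For the global minimizer, the tolerable proportion of outliers has an exact value.

**Theorem 5.** *Consider a regular exponential family with no atom at an endpoint, the function (2), and a correction-free generator of level $\kappa$.*

- *If $\varepsilon<\kappa/(1+\kappa)$, the latent bias tends to zero along every sequence satisfying (4).*
- *If $\varepsilon>\kappa/(1+\kappa)$, there is such a sequence for which each compact subset of $\Theta$ eventually contains no minimizer.*

This parallels Huber's breakdown formula for redescending location estimators [12]. Although the model has no invariance, the threshold depends on neither $\theta^*$ nor the family.

## VI. Asymptotic Property

Consider an exponential family, the function (2), and a correction-free $\phi$ of level $\kappa$. Write $W=e^{-d_\phi(X,\theta)}$, and let $V_\phi(\theta)$ be the variance of the distribution $\kappa^{-1}WP_\theta$.

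The derivative of $W(X-\theta)$ in $\theta$ is $W\{\phi''(\theta)(X-\theta)^2-1\}$. Locally in $\theta$, it is bounded by a multiple of $1+X^2$. By (8) below, its expectation is $-\kappa V_\phi/V\ne0$. Theorem 4 and the standard theorem for Lipschitz estimating functions [13, Thm. 5.21] give

$$\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N(0,\Sigma(\theta^*)),\qquad \Sigma=\frac{V^2\,\mathbb E_\theta[W^2(X-\theta)^2]}{\kappa^2V_\phi^2}.$$

From $0\le W\le1$ and the Cauchy–Schwarz inequality, the asymptotic relative efficiency satisfies

$$\frac V\Sigma\ \ge\ \frac{\kappa V_\phi}{V}\ \ge\ 1-\frac{\sqrt{(1-\kappa)\,\mathbb E_\theta[(X-\theta)^4]}}{V}.$$

Hence the efficiency tends to one as $\kappa\to1$.

## VII. Conclusion

We showed that the vanishing of the bias correction term is not confined to a few special models. For a wide class of one-dimensional models, it can be achieved by choosing the divergence. For exponential families under the log-sum-exp function, the only obstruction is a heavy atom. Multivariate models that are not products, and uniqueness for general $f$, remain open.

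## Appendix: Proofs of Theorems

For existence, we first remove the bias at finitely many parameter values by a fixed-point argument. We then refine the grid and show that the limit cannot become infinite inside $\Theta$.

### A. Preliminaries

We use $d_h$, $B_h$ and $Z_h$ also for convex functions $h$ that may take the value $+\infty$, at interior points of differentiability. Let $s(x,\theta)=\partial_\theta\log p(x|\theta)$. Exponential families have the continuity and domination properties of Assumption 1 relative to their own $\mu$. These properties justify the limits and exchanges of integrals below.

If $h$ is $C^1$ on $[t_1,t_2]$, $h(x)<\infty$, and $G$ is $C^1$, the Stieltjes chain rule gives

$$G(d_h(x,t_2))-G(d_h(x,t_1))=-\int_{t_1}^{t_2}G'(d_h(x,t))(x-t)\,dh'(t). \tag{5}$$

When $w$ is integrable, put $G(z)=\int_z^\infty w$ and $N(t)=\mathbb E_t[G(d_h(X,t))]$. The product rule then gives

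$$N(t_2)-N(t_1)=\int_{t_1}^{t_2}B_h(t)\,dh'(t)+\int_{t_1}^{t_2}\mathbb E_t[G(d_h(X,t))s(X,t)]\,dt. \tag{6}$$

For an exponential family under (2), we have $G=w$ and $s=(x-t)/V(t)$, so that

$$Z_h(t_2)-Z_h(t_1)=\int_{t_1}^{t_2}B_h(t)\Big(dh'(t)+\frac{dt}{V(t)}\Big). \tag{7}$$

The first lemma is a form of the classical cut criterion [14].

**Lemma 1.** *Let $P$ and $Q=\rho P$ be distinct distributions with equal means and finite variances, where $\rho$ is quasi-concave. Then for some real $y_1\le y_2$,*

$$\mathrm{Var}_P-\mathrm{Var}_Q=\mathbb E_P\big|(X-y_1)(X-y_2)(1-\rho(X))\big|>0.$$

*Proof.* The nonzero signed measure $(1-\rho)P$ annihilates $1$ and $x$, so it is not carried by two points. The set $\{\rho>1\}$ is a nonempty interval, and it is not all of $\mathbb R$.

If it had only one finite endpoint $y$, then $(1-\rho)(X-y)$ would have constant sign and mean zero. The signed measure would then be carried by $y$, which is impossible. Hence both endpoints $y_1,y_2$ are finite. The function $(1-\rho)(X-y_1)(X-y_2)$ is nonnegative, is not almost surely zero, and has mean $\mathrm{Var}_P-\mathrm{Var}_Q$. ∎

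**Lemma 2.** *Let the model be an exponential family or satisfy Assumptions 1 and 2. Let $g:\mathcal X\to[0,\infty]$ be convex, finite on $\Theta$, zero at two points $t_1<t_2$ of $\Theta$, and not zero $\mu$-a.e. Put $\lambda(\theta)=\mathbb E_\theta[w(g(X))(X-\theta)]$. If $\lambda(t_1)\le0$, then $\lambda(t_2)<0$.*

*Proof.* A convex function that takes the same value at three points is constant between them. So if $g$ were a.e. constant, it would be constant on $\Theta$, and the constant would be zero. Thus $w(g(X))$ is not almost surely constant.

In an exponential family,

$$\lambda'(\theta)=\mathbb E_\theta\big[w(g(X))\{(X-\theta)^2/V(\theta)-1\}\big].$$

By Lemma 1, this is negative at every zero of $\lambda$, which proves the claim.

In the other case, write

$$1-w(g(x))=\int1\{x<u\}\,\sigma_-(du)+\int1\{x>v\}\,\sigma_+(dv).$$

Here $\sigma_-$ and $\sigma_+$ are finite measures on $(a,t_1]$ and $[t_2,b)$, not both zero. Then $\lambda(\theta)=\int H_\theta\,d\sigma_--\int H_\theta\,d\sigma_+$, with $H_\theta>0$ on $\Theta$. The claim is clear if $\sigma_-=0$.

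Otherwise, $\lambda(t_1)\le0$ forces $\sigma_+\neq0$. Assumption 2 gives $H_{t_2}(v)H_{t_1}(u)>H_{t_1}(v)H_{t_2}(u)$ for $u\le t_1$ and $v\ge t_2$. Integrating shows that $\int H_\theta\,d\sigma_+/\int H_\theta\,d\sigma_-$ is larger at $t_2$ than at $t_1$, where it is at least one. ∎

### B. Piecewise linear solutions

In Subsections B–D, we fix $\theta_0\in\Theta$ and assume one of the following:

- **(I)** the hypotheses of Theorem 1;
- **(II)** an exponential family, the function (2), and condition (3).

**Lemma 3.** *Let $[a',b']\subset\Theta$, let $T\subset(a',b')$ be a finite set containing $\theta_0$, and let $R>0$. There is a convex piecewise linear $h:\mathbb R\to[0,\infty)$, vanishing near $\theta_0$, such that:*

- *its kinks lie in $[a',b']\setminus T$, and its total increase of slope is some $M\le R$;*
- *$B_h=0$ on $T$;*
- *$Z_h(\theta_0)\ge\kappa$, with equality if $M<R$.*

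*Proof.* Write $T=\{t_1<\dots<t_m\}$ with $t_k=\theta_0$, and choose points $a'=y_0<t_1<y_1<\dots<t_m<y_m=b'$. For a probability vector $u=(u_0,\dots,u_m)$ and $M\in[0,R]$, put

$$g_i(x)=M\sum_{j<i}u_j(y_j-x)^++M\sum_{j\ge i}u_j(x-y_j)^+ .$$

Let $h=g_k$, so that $d_h(\cdot,t_i)=g_i$. Define $\pi_0=0$ and $\pi_j=\sum_{i\le j}B_h(t_i)$.

We use the projection device for variational inequalities [15]. Map $(u,M)$ to the Euclidean projection of

$$\big(u+\pi,\ M+Z_h(\theta_0)-\kappa\big)$$

onto the product of the simplex and $[0,R]$. This map is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point $M>0$, since $M=0$ gives $Z_h(\theta_0)=1>\kappa$. The third property follows. In addition, $u_j>0$ only if $\pi_j=\max_l\pi_l$. It suffices to show that all $u_j$ are positive, for then $\pi$ is constant and $B_h=0$ on $T$.

Suppose that the first index $j$ with $u_j>0$ is at least $1$. Then $g_j$ is positive exactly on $(y_j,\infty)$, and

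$$B_h(t_j)=-\mathbb E_{t_j}[(1-w(g_j(X)))(X-t_j)]<0.$$

This gives $\pi_{j-1}>\pi_j$, a contradiction. Hence $u_0>0$, and by symmetry $u_m>0$.

Suppose next that $u_i,u_j>0$, that $j\ge i+2$, and that all entries between them vanish. Then $g_{i+1}=g_j$, and this function vanishes at $t_{i+1}<t_j$. Since $\pi_i$ and $\pi_j$ are maximal, $B_h(t_{i+1})\le0\le B_h(t_j)$. This contradicts Lemma 2. ∎

### C. Passage to the limit

**Lemma 4.** *Let $J\subset\Theta$ be an open interval containing $\theta_0$. Let $h_n:\mathbb R\to[0,\infty)$ be convex functions that vanish near $\theta_0$ and satisfy $Z_{h_n}(\theta_0)\ge\kappa$. Suppose that $B_{h_n}=0$ on a set $T_n\ni\theta_0$ of points of differentiability, and that $\mathrm{dist}(\theta,T_n)\to0$ for every $\theta\in J$.*

*Then a subsequence converges pointwise to a convex $h:\mathbb R\to[0,\infty]$ that is finite near $\bar J\cap\Theta$, is $C^1$ on $J$, and satisfies $B_h=0$ on $J$.*

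*Proof.* **Step 1: the limit.** The functions $w\circ h_n$ are bounded and monotone on each side of $\theta_0$. Helly's theorem gives a pointwise limit $h$ of a subsequence of the $h_n$. It is convex, $h(\theta_0)=0$, and

$$\mathbb E_{\theta_0}[w(h(X))]\ge\kappa>P_{\theta_0}(X=\theta_0),\qquad \mathbb E_{\theta_0}[w(h(X))(X-\theta_0)]=0.$$

Hence $\{h<\infty\}$ has positive mass on both sides of $\theta_0$. In particular, its interior $D$ contains $\theta_0$.

On $D$, the convergence is locally uniform. If $h$ is differentiable at $\theta\in J\cap D$ and $T_n\ni t_n\to\theta$, then $h_n'(t_n)\to h'(\theta)$ [16, Thm. 24.5]. Therefore $B_h(\theta)=0$.

Taking one-sided limits shows that, for every $\theta\in J\cap D$, the function

$$\xi\mapsto\mathbb E_\theta\big[w\big(h(X)-h(\theta)-\xi(X-\theta)\big)(X-\theta)\big]$$

vanishes at both ends of the subdifferential $\partial h(\theta)$. This function is strictly increasing, so the two ends coincide. Thus $h$ is $C^1$ and $B_h=0$ on $J\cap D$. Also $h'(\theta_0)=0$.

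It remains to show that no endpoint of $D$ lies in $\bar J\cap\Theta$. By symmetry, suppose that the right endpoint $\omega$ does. Then $B_h=0$ on $[\theta_0,\omega)$ and $h=\infty$ on $(\omega,\infty)$. Write $d=d_h$.

**Step 2: the slope diverges.** If $\xi=h'(\omega-)$ were finite, letting $t\uparrow\omega$ in $B_h(t)=0$ would give

$$\mathbb E_\omega\big[w\big(h(X)-h(\omega-)-\xi(X-\omega)\big)(X-\omega)\big]=0.$$

The integrand is nonpositive, and it is negative with positive probability. Hence $h'(t)\to\infty$. It follows that $d(x,t)\to\infty$ as $t\uparrow\omega$, for every $x\ne\omega$.

**Step 3: case (II).** By (7), $Z_h(t)=Z_h(\theta_0)\ge\kappa$ on $[\theta_0,\omega)$. By Step 2, $\limsup_{t\uparrow\omega}Z_h(t)\le P_\omega(X=\omega)$. This contradicts (3).

In case (I) there are no atoms, so we can fix an interval $K=[x_0,x_1]\subset D\cap(a,\theta_0)$ of positive mass.

**Step 4: case (I) with $\int_0^\infty w<\infty$.** Take $G$ and $N$ as in (6), and let $t\in[\theta_0,\omega)$. The function $x\mapsto G(d(x,t))$ vanishes for $x>\omega$. It is nondecreasing for $x\le t$, so it is at most $N(t)/P_t(K)$ for $x<x_0$. Consequently,

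$$\big|\mathbb E_t[G(d(X,t))s(X,t)]\big|\le N(t)\Big(\sup_{[x_0,\omega]^2}|s|+\frac{\mathbb E_t|s(X,t)|}{P_t(K)}\Big)\le CN(t),$$

with $C$ independent of $t$. Equation (6) gives $N(t)\ge N(\theta_0)e^{-C(\omega-\theta_0)}>0$. Step 2 gives $N(t)\to0$, a contradiction.

**Step 5: case (I) with $\int_0^\infty w=\infty$.** The function $F(z)=\int_0^zw$ is increasing, unbounded and subadditive. Choose $C$ with $C^{-1}\le p(x|t)/p(x|\omega)\le C$ on $[x_0,\omega]^2$. Choose $t_1\in(\theta_0,\omega)$ so close to $\omega$ that

$$\delta:=\omega-t_1\le\theta_0-x_1,\qquad C^2P_\omega((t_1,\omega))<P_\omega(K).$$

For $t\in[t_1,\omega)$, the equation $B_h(t)=0$ implies

$$\int_K w(d(x,t))(t-x)\,P_\omega(dx)\le C^2\int_{(t_1,\omega)}w(d(x,t))(x-t)^+\,P_\omega(dx).$$

Integrate against $dh'(t)$ over $[t_1,t_2]$, apply (5), and put $\Delta=h'(t_2)-h'(t_1)$.

For $x\in K$, the inner integral is $F(d(x,t_2))-F(d(x,t_1))$. Since $d(x,t_2)\ge\delta\Delta$, it is at least $F(\delta\Delta)-C_1$, where $C_1=\max_{x\in K}F(d(x,t_1))$.

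For $x\in(t_1,\omega)$, the inner integral is $F(d(x,t_1))-F(d(x,\min\{x,t_2\}))$. The two arguments differ by at most $\delta\Delta$, so it is at most $F(\delta\Delta)$. We obtain

$$P_\omega(K)\{F(\delta\Delta)-C_1\}\le C^2P_\omega((t_1,\omega))\,F(\delta\Delta).$$

As $t_2\uparrow\omega$, we have $F(\delta\Delta)\to\infty$, which contradicts the choice of $t_1$. ∎

### D. Proof of Theorem 1

The argument applies in both cases (I) and (II).

Fix $[a',b']\subset\Theta$ with $\theta_0$ in its interior. Apply Lemma 3 with $R=n$ and grids $T_n$ whose mesh tends to zero. By Lemma 4 with $J=(a',b')$, a subsequence converges to a function that is finite near $[a',b']$. The $h_n$ are affine on each side of $[a',b']$, so their total increases of slope are bounded along this subsequence. Eventually $M<n$, and therefore $Z_{h_n}(\theta_0)=\kappa$.

Thus the value $\kappa$ is attained on arbitrarily large intervals with arbitrarily fine grids. Apply Lemma 4 again, now with $J=\Theta$. We obtain a convex $h\ge0$ that is finite and $C^1$ on $\Theta$, with $h(\theta_0)=0$, $B_h\equiv0$ and $Z_h(\theta_0)=\kappa$.

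Suppose that $h$ is affine on some $[t_1,t_2]\subset\Theta$ with $t_1<t_2$. Lemma 2, applied to $g=d_h(\cdot,t_1)$, shows that $g=0$ a.e., and hence on $\mathcal X$ by convexity. Then $h$ is affine on $\mathcal X$, so $h=0$ there and $\kappa=1$. This contradiction shows that $h$ is strictly convex on $\Theta$.

In case (I) we have $\mathcal X=\Theta$, and $\phi=h$ is the required generator. ∎

### E. Proof of Theorem 2

Part 1 follows from (7), since $B_\phi$ is continuous.

For necessity in Part 2, note that the weight $e^{-d_\phi(X,x)}$ equals $1$ at $X=x$ and lies in $(0,1)$ elsewhere. Hence $P_x(X=x)<Z_\phi(x)<1$.

For sufficiency, take $h$ from Subsection D. By (7), $Z_h\equiv\kappa$. We must check that $h$ is finite at an endpoint that is an atom, say $a$. As $\theta\downarrow a$, we have $\eta\to-\infty$ and $P_\theta(X=a)\to1$. Therefore $d_h(a,\theta)\to\log(1/\kappa)$, and $h(a)<\infty$.

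It follows that $h(a+)$ is finite. Since $h'$ is monotone and integrable near $a$, we get $(\theta-a)h'(\theta)\to0$. Thus $h(a)-h(a+)=\log(1/\kappa)$. This computation applies to every correction-free generator of level $\kappa$.

Now let $\phi$ be any such generator. The distribution $Q_\theta=\kappa^{-1}e^{-d_\phi(\cdot,\theta)}P_\theta$ has mean $\theta$. It belongs to the exponential family generated by $e^{-\phi}\mu$, with natural parameter $\eta(\theta)+\phi'(\theta)$. This parameter is continuous and strictly increasing in $\theta$, so it ranges over an open interval. It is therefore the inverse of the analytic mean map of that family, and $\phi$ is analytic.

Write $\Lambda_\phi$ for the conjugate of the log-Laplace transform of $e^{-\phi}\mu$. Then

$$\Lambda_\phi=\phi_0+\phi+\log\frac1\kappa,\qquad \phi''=\frac1{V_\phi}-\frac1V\quad\text{on }\Theta. \tag{8}$$

Lemma 1 gives $V_\phi<V$, so $\phi''>0$.

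At an infinite endpoint, $d_\phi(x,\theta)\to\infty$ by strict convexity. Let $a$ be finite and not an atom, and suppose that $\phi(a+)<\infty$. As $\theta\downarrow a$, Markov's inequality gives $X-a=O_P(\theta-a)$, and again $(\theta-a)\phi'(\theta)\to0$. Since $X>a$ almost surely, $d_\phi(X,\theta)\to0$ in probability. This forces $\kappa=1$, so in fact $\phi(a+)=\infty$. The endpoint $b$ is symmetric. ∎

### F. Proof of Theorem 3

Let $\phi_1,\phi_2$ be correction-free with levels $\kappa_1,\kappa_2$. Put $\gamma_i=\log(1/\kappa_i)$ and $\gamma=\min_i\gamma_i$. Let $Q^i_\theta$ and $V_i$ be the corresponding distributions and variances from Subsection E.

Choose $h$ on $\Theta$ with

$$h''=\min\{\phi_1'',\phi_2''\}.$$

At an endpoint that is an atom, $h$ has a finite limit because $\phi_1$ does, and we let $h$ jump upward by $\gamma$ there. Then $h$ and both differences $\phi_i-h$ are convex on $\mathcal X$. We shall show that one of these differences is affine.

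**Step 1: the family generated by $e^{-h}\mu$ attains every mean in $\Theta$.** For $t,t'\in\Theta$, the normalization of $e^{-d_h(\cdot,t')}P_t$ is a member of this family, with interior natural parameter $\eta(t)+h'(t')$. If $b$ is finite, the means approach $b$ as the natural parameter tends to $\infty$.

If $b=\infty$, fix $y\in\Theta$ and $t>y$. Choose $t'>y$ so large that $\mathbb E_t[(X-y)1\{X\le t'\}]>0$. The weight $W(x)=e^{-d_h(x,t')}$ is nondecreasing for $x\le t'$, so

$$\mathbb E_t[W(X)(X-y)]\ge W(y)\,\mathbb E_t[(X-y)1\{X\le t'\}]>0.$$

Hence some member has mean larger than $y$. The endpoint $a$ is symmetric.

Denote by $Q^0_\theta$ the member with mean $\theta$, and by $V_0(\theta)$ its variance. The ratios $dQ^0_\theta/dP_\theta$ and $\rho_{i,\theta}=dQ^i_\theta/dQ^0_\theta$ are log-concave. Lemma 1 gives $V_i\le V_0\le V$.

**Step 2: a bounded convex function.** Put $q=\gamma+\phi_0+h-\Lambda_h$ on $\Theta$. Evaluating the supremum that defines $\Lambda_h(\theta)$ at $\eta(\theta)+h'(\theta)$ shows that $q\le\gamma$. From (8),

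$$\log\rho_{i,\theta}(\theta)=q(\theta)+\gamma_i-\gamma,\qquad q''=\frac1{\max\{V_1,V_2\}}-\frac1{V_0}\ge0. \tag{9}$$

By Jensen's inequality, $\log\rho_{i,\theta}(\theta)\ge\mathbb E_{Q^i_\theta}[\log\rho_{i,\theta}(X)]\ge0$. Choosing $i$ with $\gamma_i=\gamma$ gives $q\ge0$. Thus $q$ is convex and $0\le q\le\gamma$.

**Step 3: $q$ tends to zero at each finite endpoint.** Let $a$ be finite. The conjugate of a log-Laplace transform tends at $a$ to minus the logarithm of the mass of $a$. If $a$ is an atom, this gives $q(a+)=\gamma+h(a+)-h(a)=0$.

If $a$ is not an atom, then $\phi_0(a+)=\infty$, so $(\theta-a)/V(\theta)$ is not integrable near $a$. On the other hand, $(\theta-a)q''(\theta)$ is integrable near $a$, because $q$ is bounded. Hence $V(\theta_n)q''(\theta_n)\to0$ along some sequence $\theta_n\downarrow a$. We may assume that the same index $i$ attains the maximum in (9) at every $\theta_n$. At these points,

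$$0\le\frac{V_0-V_i}{V}\le Vq''\to0.$$

Let $Q_n$ be the law of $Y=(X-\theta_n)/\sqrt{V(\theta_n)}$ under $Q^i_{\theta_n}$. Let $\rho_n$ be $\rho_{i,\theta_n}$ written as a function of $Y$. By Lemma 1, there are numbers $y_n,y_n'$ with

$$\mathbb E_{Q_n}\big|(Y-y_n)(Y-y_n')(1/\rho_n(Y)-1)\big|\to0. \tag{10}$$

If $\rho_n=1$ almost surely, any choice of these numbers will do.

The laws $Q_n$ have mean zero and variance at most one, so a subsequence converges weakly to a law $Q$ of mean zero. Since $Q^i_\theta\le P_\theta/\kappa_i$, Assumption 3 shows that $Q$ is atomless. The distribution functions therefore converge uniformly, and short intervals have uniformly small $Q_n$-mass for large $n$. It follows from (10) that $\log\rho_n(Y)\to0$ in $Q_n$-probability.

The law $Q$ gives positive mass to two disjoint compact intervals in $(0,\infty)$. In each of them, choose a sequence of points at which $\log\rho_n\to0$. Concavity of $\log\rho_n$ then gives $\limsup\log\rho_n(0)\le0$. By (9), $q(\theta_n)\to0$, and so $q(a+)=0$. The endpoint $b$ is symmetric.

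**Step 4: conclusion.** A bounded nonnegative convex function on an interval that tends to zero at every finite endpoint is constant. Fix $\theta$. By (9), $V_i(\theta)=V_0(\theta)$ for some $i$. Lemma 1 gives $Q^i_\theta=Q^0_\theta$, so $\phi_i-h$ is affine a.e., and hence on $\mathcal X$.

For the other index $j$, the difference $\phi_j-\phi_i$ is therefore convex. Thus $d_{\phi_j}\ge d_{\phi_i}$ and $\kappa_j\le\kappa_i$, with equality of the levels only if $\phi_j-\phi_i$ is affine. This proves both uniqueness and the ordering. ∎

### G. Proof of Theorem 4

Let $L(\theta)=\mathbb E_{\theta^*}[f(d_\phi(X,\theta))]$. By (5),

$$L(t_2)-L(t_1)=-\int_{t_1}^{t_2}\mathbb E_{\theta^*}[f'(d_\phi(X,t))(X-t)]\,d\phi'(t).$$

Put $\ell(x)=p(x|\theta^*)/p(x|t)$. By unbiasedness at $t$, the integrand equals

$$\mathbb E_t\big[f'(d_\phi(X,t))(X-t)(\ell(X)-\ell(t))\big].$$

This has the sign of $\theta^*-t$, which proves the monotonicity.

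The sublevel sets of $x\mapsto f(d_\phi(x,\theta))$ are intervals. If $\mathbb P_n$ is the empirical distribution, then

$$\sup_{\theta\in\Theta}|L_f(\theta)-L(\theta)|\le(f(\infty)-f(0))\sup_{I\text{ interval}}|\mathbb P_n(I)-P_{\theta^*}(I)|.$$

The right side tends to zero almost surely by the Glivenko–Cantelli theorem. The assertions on $\hat\theta$ follow from the continuity of $L_f$ and the strict monotonicity of $L$ on each side of $\theta^*$. ∎

### H. Proof of Theorem 5

Put $A(\theta)=\mathbb E_{\theta^*}[e^{-d_\phi(X,\theta)}]$. By Theorem 4, $A$ has the unique maximum $A(\theta^*)=\kappa$. We first show that $A$ tends to zero at both endpoints. By symmetry, it suffices to prove that

$$d_\phi(x,\theta)=\int_x^\theta(t-x)\phi''(t)\,dt\to\infty\quad\text{as }\theta\uparrow b.$$

If $b$ is finite, then $\phi(b-)=\infty$ by Theorem 2, so $\phi'(\theta)\to\infty$ and the claim follows.

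Let $b=\infty$, and suppose to the contrary that $\int^\infty t\phi''(t)\,dt<\infty$. Fix a large $y>0$, let $\theta\to\infty$, and consider three ranges of $X$.

- For $X<y$, we have $P_\theta(X<y)\le\exp\{(\eta-\eta^*)y+\psi(\eta^*)-\psi(\eta)\}\to0$, where $\eta^*=\eta(\theta^*)$. Indeed, if $\eta$ stays bounded, then $\psi(\eta)\to\infty$ by regularity. Otherwise $\psi(\eta)/\eta\to\infty$.
- For $y\le X\le\theta$, we have $d_\phi(X,\theta)\le\int_y^\infty t\phi''(t)\,dt$.
- For $X>\theta$, we have $d_\phi(X,\theta)\le(X-\theta)\int_\theta^\infty\phi''$. This tends to zero in mean, because $\mathbb E_\theta(X-\theta)^+=\mathbb E_\theta(\theta-X)^+\le\theta+O(1)$.

Since $y$ is arbitrary, $d_\phi(X,\theta)\to0$ in probability. This contradicts $Z_\phi\equiv\kappa<1$, and the claim is proved.

The minimizers of the expected loss are the maximizers of

$$A_j(\theta)=(1-\varepsilon)A(\theta)+\varepsilon\,\mathbb E_{c_j}[e^{-d_\phi(X,\theta)}].$$

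Condition (4) implies that the $c_j$-mass of every compact subset of $\Theta$ tends to zero. By Part 3 of Theorem 2, $e^{-d_\phi(x,\theta)}\to0$ as $x$ tends to an endpoint. This convergence is uniform for $\theta$ in a compact interval, because $d_\phi(x,\theta)$ increases as $\theta$ moves away from $x$. Hence $A_j\to(1-\varepsilon)A$ uniformly on compact sets.

If $\varepsilon<(1-\varepsilon)\kappa$, choose a compact interval outside which $(1-\varepsilon)A+\varepsilon<(1-\varepsilon)\kappa$. Since $A_j(\theta^*)\ge(1-\varepsilon)\kappa$, maximizers exist and lie in this interval. Uniform convergence shows that they tend to $\theta^*$.

If $\varepsilon>(1-\varepsilon)\kappa$, let $c_j$ be the point mass at $x_j\uparrow b$. Then (4) holds and $A_j(x_j)\ge\varepsilon$. On any compact set, $A_j\le(1-\varepsilon)\kappa+o(1)$, so that set eventually contains no maximizer. ∎
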